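# Degenerate Nonlinear Programming with a Hölder Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing $f(x)$ subject to $g(x)\in K$, where $K$ is closed, convex and semialgebraic (or definable). Suppose that the objective has growth of order $p\ge2$ at a local minimum and that the constraints satisfy a Hölder error bound with exponent $\gamma\in(1/2,1]$. We show that the minimum is an isolated stationary point if the data are $C^k$ with $k\ge1+(p-1)/(2\gamma-1)$, and we bound the stationarity residual from below with an asymptotically exact constant. The threshold $1/2$ is sharp: we construct a $C^\infty$ nonlinear program with quadratic growth and $\gamma=1/2$ whose solution is a limit of other strict local minima. We also obtain local rates for an $L_\infty$ penalty sequential quadratic programming algorithm with a large fixed penalty parameter. The limiting error is zero for $\gamma=1$ and is bounded by a negative power of that parameter otherwise.

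## 1. Introduction

A descent algorithm started near a local minimum may fail to approach it if other stationary points accumulate there. Anitescu [1] excluded this for nonlinear programs with $C^2$ data, quadratic growth and the Mangasarian–Fromovitz constraint qualification (MFCQ). Later work replaced MFCQ by a Lipschitz error bound for the constraints [3]. Both conditions make bounded multipliers available near the solution. Here we determine the Hölder exponents of the error bound for which the conclusion survives. In this setting the multipliers may be unbounded, and the $L_\infty$ penalty function may fail to be exact.

We study
$$\min_x f(x)\quad\text{subject to}\quad g(x)\in K, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^1$, and $K$ is closed, convex and definable. Let $F$ be the feasible set and $P(x)=\operatorname{dist}_\infty(g(x),K)$. For $K=\mathbb R^m_-$ this is the program of [1], and $P$ is its $L_\infty$ penalty. At a point $x^*\in F$, with $f^*=f(x^*)$, we make three assumptions.

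- **(A1) Growth.** For some $p\ge2$ and $\sigma>0$, we have $f(x)\ge f^*+\sigma\|x-x^*\|^p$ for all feasible $x$ near $x^*$.
- **(A2) Error bound.** For some $\gamma\in(1/2,1]$ and $\kappa>0$, we have $\operatorname{dist}(x,F)\le\kappa P(x)^\gamma$ for all $x$ near $x^*$.
- **(A3) Smoothness.** The derivatives $\nabla f$ and $\nabla g$ are Lipschitz near $x^*$. At $x^*$, $f$ is tame to order $p$ and $g$ is tame to order
$$q=1+\frac{p-1}{2\gamma-1}.$$

Definability and tameness are explained below. Polyhedra, second-order cones and semidefinite cones are definable, and (A3) holds whenever the data are $C^k$ with $k\ge q$. The hypotheses of [1] imply (A1)–(A3) with $\gamma=1$ and $p=q=2$.

We prove that $x^*$ is an isolated stationary point under these assumptions (Theorem 1 and Corollary 1). The result is false for $\gamma=1/2$, even with $C^\infty$ data, $p=2$ and two inequality constraints in the plane. We then derive convergence estimates for sequential quadratic programming (SQP) under the same assumptions (Theorem 2).

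### 1.1. Earlier Work, Framework, and Notation

Norms are Euclidean unless marked otherwise, and the columns of $\nabla g$ are the constraint gradients. We write $N_F(x)$ for the limiting normal cone, which consists of the limits of regular normals at feasible points tending to $x$ [14]. A feasible point is *stationary* if
$$R(x):=\operatorname{dist}(-\nabla f(x),N_F(x))$$
vanishes. It is a *KKT point* if $\nabla f(x)+\nabla g(x)\lambda=0$ for some $\lambda\in N_K(g(x))$. Since $\nabla g(x)\lambda$ is then a regular normal to $F$, every KKT point is stationary.

"Definable" refers to a fixed o-minimal structure on the real field. Semialgebraic sets are definable in every such structure. By [15] we may enlarge the structure to contain the exponential, so that real powers are definable. We use the following facts [5].

- Sets described by first-order formulas from definable sets are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.
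- A definable family of nonempty sets has a definable selection.
- A definable function on $(0,t_0)$ is $C^1$ and monotone near $0$, so it has a limit in $[-\infty,\infty]$. Its derivative is definable.

A $C^1$ map $h$ is *tame to order* $\nu>1$ at $x^*$ if some definable $C^1$ map $h_0$ satisfies
$$\|\nabla h(x)-\nabla h_0(x)\|=o(\|x-x^*\|^{\nu-1}).$$
We normalize $h_0(x^*)=h(x^*)$, so that $h-h_0=o(\|x-x^*\|^\nu)$. If $h$ is $C^k$ with $k\ge\nu$, its Taylor polynomial serves as $h_0$. The map $h$ itself need not be definable.

Two lines of work are closest to ours. The first starts with Robinson [13] and Anitescu [1]. Chieu, Hien, Nghia and Tuan [3] showed that quadratic growth is equivalent to $R(x)\ge\text{const}\cdot\|x-x^*\|$ at a local minimum of a $C^2$-cone reducible program, assuming (A2) with $\gamma=1$. Related extensions appear in [4, 11]. The constraint sets treated in this way are prox-regular.

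The second line assumes that the whole problem is semialgebraic. Drusvyatskiy and Ioffe [6] treated quadratic growth, and Pham [12] treated growth of any order. Josz and Ouyang [9] transferred such estimates through inner maps of constant rank.

Under our assumptions $F$ need be neither prox-regular nor definable (Example 1). On the other hand, we require $K$ to be convex and definable, so our theorem does not contain every case of those papers.

Several of our tools are borrowed. Differentiation along a definable curve is the method of [6, 12], and comparison with a Taylor polynomial comes from the theory of sufficient jets [10]. Repeated halving of chords is familiar from weakly convex sets [16]. Section 4 uses a proximal-point comparison from [7] and a recurrence from [2]. The oscillating examples are modeled on Robinson's [13].

## 2. Stationary Points of Programs Satisfying a Hölder Error Bound

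The proof has two parts. Lemma 3 shows that approximate KKT points near $x^*$ must have large multipliers. Lemmas 4 and 5 show that, when $\gamma>1/2$, every normal vector can be approximated with multipliers of controlled size. The value of $q$ makes these two estimates meet.

We begin with a version of [1, Lemma 2].

**Lemma 1.** *There is $c_1>0$ such that, for all $x$ near $x^*$,*
$$f(x)-f^*+c_1P(x)^\gamma\ge\sigma\|x-x^*\|^p. \tag{2}$$

*Proof.* The function $f-\sigma\|\cdot-x^*\|^p$ is Lipschitz near $x^*$, and by (A1) it is at least $f^*$ on $F$. Compare its values at $x$ and at a nearest feasible point, and use (A2). ∎

**Lemma 2.** *Let $\xi:(0,t_0)\to\mathbb R^k$ be definable, and let $\nu>0$. As $t\downarrow0$:*

(a) *if $\|\xi(t)\|=t$, then $\|\xi'(t)\|\to1$;*

(b) *if $\xi$ is bounded, then $t\|\xi'(t)\|\le(\nu+1)\|\xi(t)\|+o(t^\nu)$.*

*Proof.* (a) Each $\xi_i'$ has a limit. By l'Hôpital's rule it equals the limit of $\xi_i(t)/t$.

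(b) It suffices to treat one component. Near $0$ it is identically zero or of constant sign, so we may assume $\xi>0$. Let $b=\lim t\xi'/\xi$. Boundedness gives $b\ge0$. If $b<\nu+1$, the claim is immediate.

Otherwise $t\xi'/\xi\ge\nu+\frac12$ near $0$, and integration gives $\xi=O(t^{\nu+1/2})$. The quotient $\xi'/t^{\nu-1}$ has a limit, which l'Hôpital's rule shows to be zero. ∎

The next lemma uses neither (A1) nor (A2).

**Lemma 3.** *Let $f$ and $g$ be tame at $x^*$ to orders $p$ and $\nu>1$, respectively. For every $\sigma'>0$ and $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Suppose that $0<t=\|x-x^*\|\le\delta$ and*
$$\Delta:=f(x)-f^*\ge\sigma't^p,\qquad y\in K,\qquad \|y-g(x^*)\|\le1,\qquad\lambda\in N_K(y). \tag{3}$$
*Then*
$$\|\nabla f(x)+\nabla g(x)\lambda\|+\frac{\nu+1}{t}\|\lambda\|\,\|y-g(x)\|+\varepsilon\|\lambda\|t^{\nu-1}\ \ge\ (1-\varepsilon)p\,\sigma'^{1/p}\Delta^{1-1/p}. \tag{4}$$

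*Proof.* Assume first that $f$ and $g$ are definable near $x^*$, and that no such $\delta$ exists. The values of $t$ attained by triples satisfying (3) and violating (4) form a definable set accumulating at $0$. This set therefore contains an interval $(0,t_0)$. Select such triples $(x(t),y(t),\lambda(t))$ definably, with $\|x(t)-x^*\|=t$. After reducing $t_0$, the selection is $C^1$.

The function $s\mapsto\lambda(t)^Ty(s)$ is maximal at $s=t$, so $\lambda^Ty'=0$. With $\xi(t)=y(t)-g(x(t))$, it follows that
$$\Delta'=\nabla f(x)^Tx'=(\nabla f(x)+\nabla g(x)\lambda)^Tx'+\lambda^T\xi'.$$
By Lemma 2,
$$\Delta'\le(1+o(1))\|\nabla f(x)+\nabla g(x)\lambda\|+\frac{\nu+1}{t}\|\lambda\|\,\|\xi\|+o(1)\|\lambda\|t^{\nu-1}.$$
Since (4) is violated, $(\Delta^{1/p})'\le(1-\varepsilon/2)\sigma'^{1/p}$ for small $t$. As $\Delta\to0$, integration gives $\Delta<\sigma't^p$, which contradicts (3).

In the general case, let $f_0,g_0$ be the definable approximations. Choose $\varepsilon_1\in(0,\varepsilon)$ and $\sigma_1\in(0,\sigma')$ with
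$$(1-\varepsilon_1)\sigma_1^{1/p}>(1-\varepsilon)\sigma'^{1/p}.$$
For a triple satisfying (3), we have $f_0(x)-f^*=(1+o(1))\Delta\ge\sigma_1t^p$ when $t$ is small. Thus the first part applies to the same triple, with $f_0,g_0,\sigma_1,\varepsilon_1$.

Replacing $f_0,g_0$ by $f,g$ changes the left side of that inequality by at most $o(t^{p-1})+o(1)\|\lambda\|t^{\nu-1}$, uniformly in $y$ and $\lambda$. The first error is $o(\Delta^{1-1/p})$, and the second is absorbed by $\varepsilon-\varepsilon_1$. This proves (4). ∎

We now use the assumption $\gamma>1/2$.

**Lemma 4.** *There are $r,C>0$ such that, for all $x,z\in F$ in the open ball $B(x^*,r)$ and all $v\in N_F(x)$,*
$$v^T(z-x)\le C\|v\|\,\|z-x\|^{2\gamma}. \tag{5}$$

*Proof.* Assume $z\ne x$ and set $z_0=z$. Given $z_j\in F$, let $\rho_j=\|z_j-x\|$ and $\bar z_j=(x+z_j)/2$. Let $z_{j+1}$ be a feasible point nearest to $\bar z_j$.

Since $K$ is convex and $\nabla g$ is Lipschitz,
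$$P(\bar z_j)\le\|g(\bar z_j)-\tfrac12(g(x)+g(z_j))\|=O(\rho_j^2).$$
Hence (A2) gives $\|z_{j+1}-\bar z_j\|\le C_0\rho_j^{2\gamma}$. Choose $r$ so that these estimates are valid on $B(x^*,3r)$ and $C_0(2r)^{2\gamma-1}\le1/4$. By induction, all the points remain in that ball, and
$$\rho_j/4\le\rho_{j+1}\le3\rho_j/4.$$

The unit vectors $u_j=(z_j-x)/\rho_j$ satisfy
$$\|u_{j+1}-u_j\|\le\frac{2\|z_{j+1}-\bar z_j\|}{\|\bar z_j-x\|}\le4C_0\rho_j^{2\gamma-1}.$$
These bounds are summable because $2\gamma>1$. Thus $u_j$ converges to a vector $u$ tangent to $F$ at $x$, and $\|u-u_0\|\le C\rho_0^{2\gamma-1}$.

If $v$ is a regular normal, then $v^Tu\le0$, and (5) follows. Passing to the limit in $(x,v)$ gives (5) for limiting normals. ∎

**Lemma 5.** *For each $V>0$ there are $C,\rho_*>0$ and a neighborhood $W$ of $x^*$ with the following property. Let $x\in F\cap W$, let $v\in N_F(x)$ with $\|v\|\le V$, and let $0<\rho\le\rho_*$. Then there exist $z\in\mathbb R^n$, $y\in K$ and $\lambda\in N_K(y)$ such that*
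$$\|z-x\|\le C\rho,\qquad\|y-g(z)\|\le C\rho^2,\qquad|v^T(z-x)|\le C\rho^{2\gamma}, \tag{6}$$
$$\|\lambda\|\le C\rho^{2\gamma-2},\qquad\|v-\nabla g(z)\lambda\|\le C\rho^{2\gamma-1}. \tag{7}$$

*Proof.* Take $r$ from Lemma 4 and $W=B(x^*,r/4)$. For $\|d\|\le r/4$, define
$$S(d)=\|d\|^4+\operatorname{dist}(g(x+d),K)^2.$$
A feasible point $z'$ nearest to $x+d$ satisfies $\|z'-x\|\le2\|d\|$ and $\|x+d-z'\|\le\kappa P(x+d)^\gamma$. Therefore (5) gives
$$v^Td\le CV(2\|d\|)^{2\gamma}+V\kappa P(x+d)^\gamma\le C'S(d)^{\gamma/2}.$$

Let $d$ minimize $\rho^{2\gamma-4}S(d)-v^Td$ over $\|d\|\le r/4$. Comparison with $d=0$ yields
$$0\le\rho^{2\gamma-4}S(d)\le v^Td\le C'S(d)^{\gamma/2}.$$
Hence $S(d)\le C''\rho^4$. Set $z=x+d$, and let $y$ be the Euclidean projection of $g(z)$ onto $K$. Then (6) holds.

For small $\rho$ the minimizer is interior. The squared distance to a closed convex set is differentiable, so
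$$v=\nabla g(z)\lambda+4\rho^{2\gamma-4}\|d\|^2d,\qquad\lambda:=2\rho^{2\gamma-4}(g(z)-y)\in N_K(y).$$
This and (6) give (7). ∎

**Theorem 1.** *Assume (A1)–(A3). For every $\varepsilon\in(0,1)$ there is a neighborhood of $x^*$ in which every feasible $x$ satisfies*
$$R(x)\ \ge\ (1-\varepsilon)p\,\sigma^{1/p}(f(x)-f^*)^{1-1/p}\ \ge\ (1-\varepsilon)p\,\sigma\|x-x^*\|^{p-1}. \tag{8}$$

*Proof.* The second inequality follows from (A1). For the first, let $t=\|x-x^*\|\in(0,1]$ and $\Delta=f(x)-f^*\ge\sigma t^p$. We may assume that $R(x)\le p\sigma^{1/p}\Delta^{1-1/p}$. Choose $v\in N_F(x)$ with $\|\nabla f(x)+v\|=R(x)$. These vectors $v$ are uniformly bounded for $x$ near $x^*$.

Fix a small $\eta\in(0,1)$. Below, $C$ and the constants in $O(\cdot)$ are independent of $x$ and $\eta$, while $t$ is small depending on $\eta$. Apply Lemma 5 with
$$\rho=(\eta t^{p-1})^{1/(2\gamma-1)}.$$
Since $2\gamma-1\le1$ and $p\ge2$,
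$$\rho\le\rho^{2\gamma-1}=\eta t^{p-1}\le\eta t,\qquad\rho^2\le\rho^{2\gamma}\le\eta t^p.$$

Put $t_z=\|z-x^*\|$. Then $t_z=(1+O(\eta))t$. By (6) and $t\le(\Delta/\sigma)^{1/p}$,
$$|f(z)-f(x)|\le R(x)\|z-x\|+|v^T(z-x)|+C\rho^2\le C\eta\Delta.$$
Thus $f(z)-f^*=(1+O(\eta))\Delta$, and $f(z)-f^*\ge(1-C\eta)\sigma t_z^p$.

We can therefore apply Lemma 3 to $(z,y,\lambda)$, with $\nu=q$, with $\sigma'=(1-C\eta)\sigma$, and with tolerance $\varepsilon'=\eta^{1/(2\gamma-1)}\le\eta$. The definition of $q$ gives $\varepsilon't^{q-1}=\rho$. By (6) and (7), the three terms on the left of (4) satisfy
$$\|\nabla f(z)+\nabla g(z)\lambda\|\le R(x)+C\rho+C\rho^{2\gamma-1}\le R(x)+C\eta t^{p-1},$$
$$\frac{q+1}{t_z}\|\lambda\|\,\|y-g(z)\|\le\frac{C\rho^{2\gamma}}{t}\le C\eta t^{p-1},$$
$$\varepsilon'\|\lambda\|t_z^{q-1}\le C\rho^{2\gamma-1}=C\eta t^{p-1}.$$
Consequently,
$$R(x)+C\eta t^{p-1}\ge(1-C\eta)p\sigma^{1/p}\Delta^{1-1/p}.$$
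Since $t^{p-1}\le(\Delta/\sigma)^{1-1/p}$, a sufficiently small $\eta$ gives (8). ∎

**Corollary 1.** *Under (A1)–(A3), some neighborhood of $x^*$ contains no other stationary point. In particular, it contains no other KKT point, whatever the size of its multipliers.*

*Proof.* By (8), $R(x)>0$ at nearby feasible points $x\ne x^*$. ∎

The constant in (8) is exact, and growth of order $p$ is necessary for such a bound at a local minimum.

**Corollary 2.** *Assume (A2) and (A3) for some $p\ge2$. Let $x^*$ be a local minimum that is not an isolated point of $F$. Then, as $x\to x^*$ in $F\setminus\{x^*\}$,*
$$\liminf\frac{R(x)}{\|x-x^*\|^{p-1}}=p\,\liminf\frac{f(x)-f^*}{\|x-x^*\|^p}.$$

*Proof.* Denote the lower limit on the right by $\sigma^*$. Theorem 1, applied with every $\sigma\in(0,\sigma^*)$, gives "$\ge$".

The converse is a standard variational argument (compare [8]). Let $\mu>\sigma^*$. Take a feasible $\bar x$, with $\bar t=\|\bar x-x^*\|$ arbitrarily small, such that $f(\bar x)<f^*+\mu\bar t^{\,p}$. Minimize
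$$f(x)+\mu\,\bigl|\,\|x-x^*\|^p-\bar t^{\,p}\bigr|$$
over feasible $x$ with $\|x-x^*\|\le2\bar t$. The value at $\bar x$ is smaller than the values at $x^*$ and on the boundary sphere. A minimizer $\hat x$ is therefore interior and different from $x^*$. Fermat's rule and the sum rule [14, Chapter 10] give $R(\hat x)\le p\mu\|\hat x-x^*\|^{p-1}$. ∎

## 3. Examples on Both Sides of the Threshold

In all the examples $x^*=0$. We use the $C^\infty$ function
$$a(s)=\exp(-1/s^2)\sin(1/s),\qquad a(0)=0.$$
At $s_j=1/(2\pi j)$, $j\ge1$, it satisfies $a(s_j)=0$ and $a'(s_j)<0$.

**Example 1 (a program to which Theorem 1 applies).** Consider
$$\min\ s^2+u^2+w\quad\text{subject to}\quad -w\le0,\qquad g_2=s^6+a(s)-u^2-s^2w\le0.$$
Quadratic growth is clear. To verify (A2), first raise a negative $w$ to zero. This moves the point by at most $P$ and does not increase $g_2$. If $g_2$ is still positive, then $g_2\le2s^6$. Raising $w$ by $g_2/s^2\le2^{1/3}g_2^{2/3}$ then restores feasibility. Thus (A1)–(A3) hold with $p=2$ and $\gamma=2/3$.

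The set $F$ is not definable, because it meets the curve $\{u=0,\ w=s^4\}$ in infinitely many components.

Nor is $F$ prox-regular at the origin. For small $s>0$, put $w_s=s^4+a(s)/s^2$. The points
$$x=(s,0,w_s),\qquad z=(s,s^3/2,w_s-s^4/4)$$
are feasible. The normal $v=\nabla g_2(x)/s^2=(O(s^3),0,-1)$ satisfies
$$v^T(z-x)=s^4/4,\qquad\|z-x\|^2\sim s^6/4.$$
So (5) fails with exponent $2$. By Lemma 4, no other description of $F$ by a $C^2$ map and a convex set can satisfy a Lipschitz error bound.

**Example 2 (failure at $\gamma=1/2$).** Consider
$$\min\ s^2+w\quad\text{subject to}\quad -w\le0,\qquad a(s)-w^2\le0.$$
The data are $C^\infty$, and quadratic growth holds. If $w\ge0$ and $a(s)>w^2$, raising $w$ to $\sqrt{a(s)}$ moves the point by at most $\sqrt{a(s)-w^2}$. Raising a negative $w$ to zero moves the point by at most $P$ and changes the violation by $O(P^2)$. Hence the error bound holds with $\gamma=1/2$.

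At $(s_j,0)$ the active gradients $(0,-1)$ and $(a'(s_j),0)$ form a basis of $\mathbb R^2$. Their multipliers, $1$ and $2s_j/|a'(s_j)|$, are positive. These points are therefore strict local minima, and they converge to $x^*$.

### 3.1. The Remaining Assumptions

**Example 3 (the order $q$).** Let $1/2<\gamma\le p/(p+1)$, which is equivalent to $q\ge p+2$. Put $b(s)=2|s|^{p+q-2}\sin(|s|^{2-q})$, with $b(0)=0$, and consider
$$\min\ |s|^p+w\quad\text{subject to}\quad -w\le0,\qquad g_2=|s|^{q-p}(b(s)-w)\le0.$$
Growth of order $p$ holds. The function $|s|^{q-p}b(s)$ has first derivative $O(|s|^{q-1})$ and bounded second derivative away from $s=0$. Thus $\nabla g$ is locally Lipschitz, and $g$ is tame to every order below $q$.

For $w\ge0$ we have $g_2\le2|s|^{2q-2}$. As in Example 1, the error bound follows with exponent $1-(q-p)/(2q-2)=\gamma$.

For $s>0$ and $\omega=s^{2-q}$,
$$\frac{(s^p+b(s))'}{s^{p-1}}=p+2(p+q-2)s^{q-2}\sin\omega-2(q-2)\cos\omega.$$
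This expression changes sign on each interval $2\pi j<\omega<(2j+1)\pi$, where $b>0$. Its zeros give KKT points $(s,b(s))$ converging to $x^*$. For this range of $\gamma$, the order $q$ in (A3) cannot be lowered.

**Example 4 (convexity of $K$).** Let $b(s)=\exp(-1/s^4)$, with $b(0)=0$. Minimize $s^2+w$ subject to
$$(-w,\ b(s)-w,\ a(s))\in K=\{y:\ y_1\le0,\ \min(y_2,y_3)\le0\}.$$
The data are $C^\infty$, the set $K$ is semialgebraic, and quadratic growth holds. Near $(s_j,0)$, feasibility means $w\ge0$ and $s\ge s_j$. These points are again strict local minima.

Nevertheless, the error bound holds for every $\gamma<1$. As before, it suffices to consider an infeasible point with $w\ge0$. Let $\ell$ be its distance to $F$. Then $\ell\le b(s)-w$. Also $\ell\le|\sin(1/s)|$, because for small $s$ the latter bounds the distance from $s$ to the zeros of $a$. Hence
$$P=\min\{b(s)-w,\,a(s)\}\ge\exp(-1/s^2)\,\ell=b(s)^{s^2}\ell\ge\ell^{1+s^2}.$$

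**Example 5 (the order of $f$ and definability of $K$).** The function $\psi(s)=|s|^p(2+\sin(4p\log|s|))$ has growth of order $p$ and a locally Lipschitz derivative. It is tame to every order below $p$, and its critical points accumulate at $0$. Thus the order required of $f$ cannot be lowered.

For $p=2$ and large $N$, the epigraph $K$ of $\psi(s)+Ns^2$ is convex. Minimizing $w-Ns^2$ over $(s,w)\in K$ satisfies all our assumptions except definability of $K$. The conclusion of Corollary 1 fails for this problem.

## 4. Convergence of SQP with the $L_\infty$ Penalty

Assume (A1)–(A3). For $c\ge1$, define
$$\phi(x)=f(x)+cP(x),\qquad M_x(d)=f(x)+\nabla f(x)^Td+c\operatorname{dist}_\infty(g(x)+\nabla g(x)^Td,K).$$
The search direction $d(x)$ minimizes $M_x(d)+\frac12\|d\|^2$. For $K=\mathbb R^m_-$ this is the quadratic program (11) of [1] with $H=I$. By strong convexity, the predicted decrease satisfies
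$$D(x):=\phi(x)-M_x(d(x))-\tfrac12\|d(x)\|^2\ge\tfrac12\|d(x)\|^2. \tag{9}$$

Fix a closed ball $B$ of radius $r$ about $x^*$ on which (A2), (2) and Theorem 1 with $\varepsilon=1/2$ hold. We arrange that, for some $L\ge1$ independent of $c$ and all $x,z\in B$,
$$|\phi(z)-M_x(z-x)|\le\tfrac12Lc\|z-x\|^2,\qquad4L\kappa^2P(x)^{2\gamma-1}\le1. \tag{10}$$
The second condition is obtained by shrinking $B$, since $\gamma>1/2$. Enlarge $c_1$ so that $c_1/\kappa$ is a Lipschitz constant of $f$ on $B$, and set
$$E=\sup_{u\ge0}\,(c_1u^\gamma-cu/2),\qquad\theta=\frac{p}{2p-2}\in(\tfrac12,1].$$
For $\gamma=1$ we take $c\ge2c_1$, so that $E=0$. For $\gamma<1$, $E$ is a constant multiple of $c^{-\gamma/(1-\gamma)}$. By (2),
$$\phi(x)-f^*+E\ge\sigma\|x-x^*\|^p\qquad(x\in B). \tag{11}$$
Throughout this section, the constants $C$ are independent of $c$.

### 4.1. Technical Results

**Lemma 6.** *For every $\eta>0$ there are $c_0,\delta>0$ such that $D(x)\le\eta$ whenever $c\ge c_0$, $\|x-x^*\|\le\delta$ and $\phi(x)-f^*\le\delta$.*

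*Proof.* Write $D_c$ to show the dependence on $c$, and let $d_c$ be the direction at $x^*$. Comparison with the zero direction shows that $d_c$ is bounded as $c\to\infty$, and that each cluster point $d$ satisfies $g(x^*)+\nabla g(x^*)^Td\in K$.

By convexity of $K$, $P(x^*+\alpha d)=O(\alpha^2)$ as $\alpha\downarrow0$. Then (2) gives $\alpha\nabla f(x^*)^Td+O(\alpha^{2\gamma})\ge0$, so $\nabla f(x^*)^Td\ge0$. Since $0\le D_c(x^*)\le-\nabla f(x^*)^Td_c$, it follows that $D_c(x^*)\to0$.

Fix $c_0$ with $D_{c_0}(x^*)<\eta/2$. The function $D_{c_0}$ is continuous. The model increases with $c$, so for $c\ge c_0$,
$$D_c(x)\le D_{c_0}(x)+cP(x)=D_{c_0}(x)+(\phi(x)-f^*)-(f(x)-f^*).$$
The claim follows for small $\delta$. ∎

The next lemma extends the error bound to infeasible points.

**Lemma 7.** *For all sufficiently large $c$, if $\|x-x^*\|\le r/2$ and $D(x)\le1$, then*
$$\max\{\phi(x)-f^*,\ \|x-x^*\|^p\}\le C\bigl(c(D(x)+E)\bigr)^\theta. \tag{12}$$

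*Proof.* Write $D=D(x)$. By (10) and the definition of $D$,
$$f(z)\ge\phi(x)-D-Lc\|z-x\|^2\qquad(z\in F\cap B). \tag{13}$$
Let $\hat x$ minimize $f(z)+2Lc\|z-x\|^2$ over $F\cap B$. A feasible point nearest to $x$ lies in $B$. Using it as a competitor, together with (A2) and (10), gives
$$f(\hat x)+2Lc\|\hat x-x\|^2\le f(x)+c_1P(x)^\gamma+\tfrac c2P(x)\le\phi(x)+E.$$
Combining this with (13), we obtain
$$Lc\|\hat x-x\|^2\le D+E,\qquad\phi(x)\le f(\hat x)+2D+E.$$

For large $c$ we have $D+E\le2$, and $\hat x$ is interior to $B$. Its optimality condition gives
$$R(\hat x)\le4Lc\|\hat x-x\|\le4\sqrt{Lc(D+E)}.$$
Theorem 1 now yields $f(\hat x)-f^*\le C(c(D+E))^\theta$. Since $D+E\le2(D+E)^\theta$, the bound on $\phi(x)-f^*$ follows. The bound on the distance follows from (11). ∎

In the setting of [1], with $c$ large and fixed, the multiplier $\lambda$ of the quadratic program satisfies
$$D=\tfrac12\|d\|^2+cP(x)-\lambda^Tg(x)\le\tfrac12\|d\|^2+cP(x)+\lambda^Tg^-(x),$$
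where $g^-=\max\{-g,0\}$. There $E=0$ and $\theta=1$, so (12) contains the inequality of [1, Theorem 1].

### 4.2. The Algorithm and the Convergence Theorem

Fix $\bar\alpha\in(0,1]$, $\tau\in(0,1)$ and $\beta\in(0,1/2)$. The iteration is $x^{k+1}=x^k+\alpha^kd^k$, where $d^k=d(x^k)$. The stepsize is chosen by one of two rules.

(a) *Armijo rule.* Take the largest $\alpha\in\{\bar\alpha,\tau\bar\alpha,\tau^2\bar\alpha,\dots\}$ for which
$$\phi(x^k)-\phi(x^k+\alpha d^k)\ge\beta\alpha\|d^k\|^2.$$

(b) *Limited minimization rule.* Minimize $\phi(x^k+\alpha d^k)$ over $\alpha\in[0,\bar\alpha]$.

Unlike [1], we do not allow stepsizes above one. We also do not assume that the iterates converge.

**Theorem 2.** *Assume (A1)–(A3). There are $c_0,\delta,C>0$ with the following property. If $c\ge c_0$, $\|x^0-x^*\|\le\delta$ and $\phi(x^0)-f^*\le\delta$, then for all $k\ge1$,*
$$\max\{\phi(x^k)-f^*,\ \|x^k-x^*\|^p\}\le C(b_k+e_c),$$
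*where*
$$b_k=\begin{cases}\bigl(1-\frac1{Cc^2}\bigr)^k,&p=2,\\[2pt](c^2/k)^{p/(p-2)},&p>2,\end{cases}\qquad e_c=\begin{cases}0,&\gamma=1,\\[2pt]c^{-\theta(2\gamma-1)/(1-\gamma)},&\gamma<1.\end{cases}$$
*If $\gamma=1$ and $p=2$, then $\phi(x^k)\to f^*$ Q-linearly and $x^k\to x^*$ R-linearly.*

*Proof.* Apply Lemma 6 with $\eta=\min\{1,r^2/8\}$, and call the resulting radius $\delta_1$. We may assume $\delta_1\le r/2$. Choose $\delta\le\delta_1$ and $c_0$ so that Lemmas 6 and 7 apply and $\delta+E\le\sigma\delta_1^p$ for $c\ge c_0$.

Put $\Delta_k=\phi(x^k)-f^*$ and $D_k=D(x^k)$. Suppose that $\|x^k-x^*\|\le\delta_1$ and $\Delta_k\le\delta$. Then $D_k\le\eta$, so $\|d^k\|\le r/2$ by (9). All trial points therefore lie in $B$. Convexity of the model and (10) give, for $\alpha\in[0,1]$,
$$\phi(x^k)-\phi(x^k+\alpha d^k)\ge\alpha D_k+\tfrac12\alpha(1-Lc\alpha)\|d^k\|^2. \tag{14}$$

By (9), the Armijo test holds whenever $\alpha\le1/(Lc)$. Hence the accepted stepsize satisfies $\alpha\ge\min\{\bar\alpha,\tau/(Lc)\}$. Its decrease $\Gamma$ satisfies both
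$$\Gamma\ge\beta\alpha\|d^k\|^2\quad\text{and}\quad\Gamma\ge\alpha D_k-\tfrac12Lc\alpha^2\|d^k\|^2.$$
Eliminating $\|d^k\|$ gives $D_k\le(1/\alpha+Lc/(2\beta))\Gamma$. Rule (b) achieves at least the same decrease. For either rule, therefore,
$$\Delta_k-\Delta_{k+1}\ge\frac{D_k}{Cc}. \tag{15}$$
In particular, $\Delta_{k+1}\le\delta$, and (11) gives $\|x^{k+1}-x^*\|\le\delta_1$. By induction, (12) and (15) hold at every iterate.

Let $C_2$ be the constant in (12). If $\Delta_k>C_2(2cE)^\theta$, then (12) implies $cD_k\ge\frac12(\Delta_k/C_2)^{1/\theta}$. With (15), this gives
$$\Delta_{k+1}\le\Delta_k-\frac{\Delta_k^{2-2/p}}{C_3c^2} \tag{16}$$
for a constant $C_3>1$. The sequence $\Delta_k$ is nonincreasing. Thus either $\Delta_k\le C_2(2cE)^\theta\le Ce_c$, or all the values up to $\Delta_k$ are positive and (16) holds at all earlier iterations.

In the second case, (16) gives the geometric bound when $p=2$. When $p>2$, put $\zeta=1-2/p$. Convexity of $u\mapsto u^{-\zeta}$ gives
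$$\Delta_{j+1}^{-\zeta}-\Delta_j^{-\zeta}\ge\frac{\zeta}{C_3c^2}\qquad(j<k),$$
and summation gives $\Delta_k\le Cb_k$.

The distance estimate follows from (11) and $E\le(cE)^\theta\le Ce_c$. Finally, if $\gamma=1$ and $p=2$, then $E=0$ and $\Delta_k\ge0$, and (16) holds for every $k$. This is Q-linear convergence. ∎

At a feasible starting point, the hypotheses on $x^0$ do not depend on $c$. When $\gamma<1$, we may therefore take $c$ of order $\epsilon^{-2(p-1)(1-\gamma)/(2\gamma-1)}$. The error $\|x^k-x^*\|$ is then $O(\epsilon)$ after $O(c^2\log(1/\epsilon))$ iterations if $p=2$, and after $O(c^2\epsilon^{2-p})$ iterations if $p>2$.

Some term such as $e_c$ is unavoidable. Consider
$$\min\ w-s^2/2\quad\text{subject to}\quad s\ge0,\quad w\ge0,\quad s^3-sw\le0.$$
Here $F=\{s\ge0,\ w\ge s^2\}$, so quadratic growth holds at the origin. At an infeasible point of the nonnegative quadrant, $P=s(s^2-w)\ge(s^2-w)^{3/2}$. Projecting first onto that quadrant shows that (A2) holds with $\gamma=2/3$. However, $\phi(s,0)<0=\phi(0,0)$ for $0<s<1/(2c)$. No descent method for $\phi$ started at such a point converges to $x^*$.

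## 5. Conclusions

For a convex definable set $K$ and $C^\infty$ data, growth of any finite order and a Hölder error bound with exponent above $1/2$ make a local minimum an isolated stationary point. Exponent $1/2$ is not enough, even for a nonlinear program with quadratic growth. Above the threshold, finite smoothness suffices, and the $L_\infty$ penalty SQP algorithm satisfies explicit error estimates in a neighborhood that does not depend on the penalty parameter.

Some questions remain. We proved that the order $q$ is optimal only for $\gamma\le p/(p+1)$, and only within the class described by (A3). The constraint in Example 3 is not $C^2$, so a smaller order might suffice for $C^k$ data. We also do not claim that the dependence on $c$ in Theorem 2 is optimal, and we have not tested it numerically.
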